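\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\Rc}{\mathcal{R}_{\mathrm{chain}}}
\newcommand{\Ra}{\mathcal{R}_{\mathrm{all}}}

\title{The Cost of Nonnegative Transition Rates\\ in the Dynamic Bradley-Terry Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral rankers estimate Bradley-Terry scores by the stationary distribution of a Markov chain. When the scores change over time, the need for nonnegative transition rates rules out higher-order kernels, and Kernel Rank Centrality consequently uses only two derivatives of the scores. This paper determines how far a different chain can improve on it. Each pair of $n$ items is compared at $M$ independent uniform times, and the log-scores lie in a fixed H\"older ball of order $\beta$. We consider all chains in which the rate between two items is an arbitrary nonnegative function of the schedule and of the outcomes between those two items. Let $N=n/\log n$. For $\beta=3$, the best worst-case entrywise relative error at an interior time is $n^{-2/5+o(1)}$ if $M=o(\log n)$, of order $N^{-17/40}M^{-9/20}$ if $C\log n\leqslant M\leqslant N^{1/6}$, and of order $(NM)^{-3/7}$ if $M\geqslant N^{1/6}$. The last expression is the minimax rate over all estimators for every $M$. We obtain the corresponding rates for every $\beta>2$, and for every $\beta>1$ in real-time ranking. In these ranges, such chains are minimax optimal if and only if $M\gtrsim N^{1/(2\beta)}$. The lower bounds require no symmetry, linearity or moment condition on the rates.
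\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec_intro}

The strengths of sports teams and the appeal of products drift over time, and they are often observed only through pairwise comparisons. The dynamic version of the model of \citet{BT1952} describes such data by giving each item a score that is a smooth function of time. This paper concerns the accuracy with which a Markov chain can recover these scores.

In the static model, Rank Centrality \citep{Negahban2017} estimates the scores by the stationary distribution of a random walk that moves from losers to winners. On Erd\H{o}s--R\'enyi graphs with bounded score ratios, it has the optimal entrywise rate \citep{Chen2019} and loses only a constant factor to maximum likelihood \citep{CGZ2022,Gao2023}. Larger losses have been reported on graphs with locality and widely spread scores \citep{Chen2023}, but for one particular chain. Other chains were proposed by \citet{Maystre2015} and \citet{Agarwal2018}.

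For the dynamic model, \citet{Bong2020} maximize a kernel-smoothed likelihood, and \citet{Karle2023} apply Rank Centrality to local averages. Both work under Lipschitz conditions. \citet{Araya2022} study a linear analogue, and \citet{Zanetti2026} analyzes Elo ratings. The closest work to ours is Kernel Rank Centrality (KRC), introduced by \citet{Tian2023} and used by \citet{Lu2025}. With $n$ items, $M$ comparisons per pair and bandwidth $h$, its entrywise relative error at an interior time is shown to be
\begin{equation}\label{f_krc}
O_p\left(\sqrt{\frac{\log(nM)}{nMh}}+h^2\right),\qquad\text{provided that } Mh\to\infty \text{ and } nMh^7\to0 .
\end{equation}
Writing $N=n/\log n$, this bound is at best $(NM)^{-2/5}$. The scores are assumed to have three derivatives, which suggests the faster rate $(NM)^{-3/7}$. The usual remedy is a kernel with negative values \citep{Bartlett1963}, but the smoothed matrix then need not define a Markov chain. To our knowledge, it has not been determined whether some other chain can use the additional smoothness.

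This paper answers the question for \emph{pairwise chains}, in which the rate from $i$ to $j$ is any nonnegative function of the schedule and of the outcomes between $i$ and $j$. We assume uniformly distributed comparison times and bounded H\"older log-scores of order $\beta>2$, and we measure the entrywise relative error at an interior time. There are three regimes. If $M=o(\log n)$, no pairwise chain improves the exponent $2/5$, however large $\beta$ is. If $M\geqslant N^{1/(2\beta)}$, a pairwise chain attains the minimax rate. For $C\log n\leqslant M\leqslant N^{1/(2\beta)}$, we prove matching upper and lower bounds at a new rate, which is $N^{-17/40}M^{-9/20}$ when $\beta=3$. Parallel results hold at the end of the observation period, where only past comparisons are available.

The main contribution is the pair of lower bounds, which hold for the whole class without any regularity of the rates. The first shows that a chain can cancel smoothing bias only through \emph{rematches}, that is, several comparisons of one pair close to the target time. It also implies that, for small enough $M$, a periodic round robin is polynomially worse for these rankers than a random schedule. The second extrapolates the expected balance equation, which is a polynomial in the winning probabilities, to a trajectory outside the model.

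Several ingredients have precedents. Multiplicative corrections that preserve positivity go back to \citet{Terrell1980} and \citet{Jones1995}. They rely on many observations per window, whereas in our intermediate regime most pairs have none. Constraints imposed by nonnegativity on expectations are central to the work of \citet{Nacu2005} and \citet{Jacob2015}. Our multiscale truncation follows the idea of \citet{Smolyak1963}; see \citet{Robins2008} for related truncations in statistics. \citet{Aiyer2026} use polynomial approximation to bound the number of repeated comparisons needed in a static heterogeneous model. Our entrywise analysis uses common opponents, in the spirit of \citet{Simons1999}.

Section \ref{sec_dbt} states the model and the measure of error. Section \ref{sec_method} defines pairwise chains and describes the chain that attains the new rate. Section \ref{sec_theo} gives the theorems, and Section \ref{sec_diss} discusses their scope. All proofs are in the appendix.

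\section{Dynamic Bradley-Terry model}
\label{sec_dbt}

Items $i$ and $j$ are compared at a finite list of times $T_{ij}=T_{ji}$ in $[0,1]$. We call the collection $\T$ of these lists the schedule. For $u\in T_{ij}$, let $y_{ij}(u)=1$ if $j$ wins and $y_{ij}(u)=0$ otherwise, and put $y_{ji}(u)=1-y_{ij}(u)$. The vector of outcomes of the pair is $\bm y_{ij}$.

\begin{assumption}[Dynamic Bradley-Terry model]\label{A_bt}
The law of $\T$ does not depend on the scores. Given $\T$, the comparisons are independent, and $y_{ij}(u)=1$ with probability
\[
y^*_{ij}(u)=\frac{\pi_j(u)}{\pi_i(u)+\pi_j(u)},\qquad \sum_{i=1}^n\pi_i(u)=1 .
\]
\end{assumption}

Let $d=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,d$ are bounded by $L$, and whose $d$th derivative is $(\beta-d)$-H\"older with constant $L$.

\begin{assumption}[Smooth scores]\label{A_pi}
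The scores are $\pi_i=e^{\theta_i}/\sum_j e^{\theta_j}$, where $\theta_1,\dots,\theta_n\in\mathcal H(\beta,L)$.
\end{assumption}

Score ratios are then at most $\kappa=e^{2L}$. With $p_*=1/(1+\kappa)$ and a constant $L'$ depending on $\beta$ and $L$, each $y^*_{ij}$ belongs to
\[
\mathcal P=\{p\in\mathcal H(\beta,L'):\ p_*\leqslant p\leqslant 1-p_*\}.
\]

\begin{assumption}[Random schedule]\label{A_T}
Each list $T_{ij}$ consists of $M$ independent uniform times on $[0,1]$, in the order drawn. The lists are independent across pairs.
\end{assumption}

For $\beta=3$, this is the setting of \citet{Tian2023} with uniform bounds on the derivatives. All trajectories used in our lower bounds are infinitely differentiable.

We fix a target time $t\in(0,1]$ and set
\[
s=2\ \text{ if } t<1\ \text{(interior time)},\qquad s=1\ \text{ if } t=1\ \text{(real-time ranking)}.
\]
A nonnegative kernel of bandwidth $h$ has bias of order $h^s$. We assume throughout that $\beta>s$, so that there is smoothness left to use. The loss of an estimator is
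\[
\ell=\max_i\left|\frac{\hat\pi_i(t)}{\pi_i(t)}-1\right| ,
\]
which is within a factor $\kappa$ of $\|\hat{\bm\pi}(t)-\bm\pi(t)\|_\infty/\|\bm\pi(t)\|_\infty$. Its risk is the infimum of the $\epsilon$ such that
\begin{equation}\label{f_risk}
\PP(\ell\leqslant\epsilon)\geqslant0.99\quad\text{for all scores satisfying Assumption \ref{A_pi}.}
\end{equation}
Unless indicated otherwise, constants and the phrase ``$n$ large'' depend only on $\beta$, $L$ and $t$. They never depend on $M$. Recall that $N=n/\log n$.

\section{Markov Chain Rankers}
\label{sec_method}

\subsection{Pairwise chains}

\begin{definition}[Pairwise chain]
A pairwise chain has transition rates
\[
Q_{ij}=F_{ij}(\T,\bm y_{ij})\in[0,\infty),\qquad i\neq j,
\]
where the $F_{ij}$ are measurable functions that may depend on $n,M,t,\beta,L$. Its estimate is the solution of
\begin{equation}\label{f_balance}
\hat\pi_i(t)\sum_{j\neq i}Q_{ij}=\sum_{j\neq i}\hat\pi_j(t)Q_{ji}\quad(1\leqslant i\leqslant n),\qquad\sum_{i=1}^n\hat\pi_i(t)=1 .
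\end{equation}
We set $\ell=\infty$ when the chain is not irreducible.
\end{definition}

A discrete-time chain is covered by taking $Q_{ij}$ to be its off-diagonal transition probabilities. The class thus contains KRC with any nonnegative kernel, any bandwidth and any fixed teleportation probability, as well as the ranker of \citet{Karle2023}. It also contains degree-normalized, clipped and nonlinear variants. Auxiliary randomness independent of the outcomes may be included in $\T$ without changing any proof.

We write $\Rc$ for the infimum of the risk over pairwise chains, and $\Ra$ for the infimum over all estimators.

\subsection{Method}

We build the rates from $m$ comparisons of one pair. Their times are independent and uniform, and the outcome at time $u$ has mean $p(u)$ for some $p\in\mathcal P$. Let $I_w=[t-w,t+w]\cap[0,1]$, let $\mu_w$ be the uniform distribution on $I_w$, and write $\nu(p)=\int p\dif\nu$ for a signed measure $\nu$.

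Take two bandwidths $h\leqslant H$ and a third, $g$, of the same order as $H$. From separate parts of the sample, we form nonnegative unbiased estimators $U$ of $\mu_h(p)$ and $V$ of $\mu_g(p)$. We then put
\begin{equation}\label{f_phi}
\phi=\frac{U+V(\bar Z+Z)}{1+\bar z}.
\end{equation}
Here $Z$ is a signed correction computed from the remaining comparisons, $\bar Z\geqslant|Z|$ is a function of their times alone, and $\bar z=\E\bar Z$ is a known number. Hence $\phi\geqslant0$. With $\delta_t$ the point mass at $t$, the estimator $\phi$ would be unbiased for $p(t)$ if
\begin{equation}\label{f_nu}
\E Z=\frac{\nu(p)}{\mu_g(p)},\qquad\text{where}\quad\nu=(\delta_t-\mu_h)+\bar z(\delta_t-\mu_g).
\end{equation}
The difficulty is the denominator in \eqref{f_nu}, since $I_g$ usually contains no comparison. Appendix \ref{proof_smoother} estimates its reciprocal by a truncated series over many time scales. This step needs a logarithmic number of comparisons.

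\begin{lemma}[Nonnegative bias correction]\label{lemma_smoother}
There are constants $C_*,v_0>0$ with the following property. If $0<h\leqslant H\leqslant v_0$ and $C_*\log(1/H)\leqslant m\leqslant1/H$, then there is a function $\phi\geqslant0$ of $m$ comparisons such that, for all $p\in\mathcal P$,
\[
|\E\phi-p(t)|\leqslant Ch^sH^{\beta-s},\qquad
\E\phi^2\leqslant\frac{C}{mh}+\frac{C(h/H)^{2s}}{(mH)^2},\qquad
\phi\leqslant\frac{C}{mh}+\frac{C(h/H)^{s}}{(mH)^2}.
\]
\end{lemma}

Algorithm \ref{Algorithm1} gives the resulting ranker.

\begin{algorithm}[ht]
\caption{Corrected Rank Centrality}\label{Algorithm1}
\begin{algorithmic}[1]
\REQUIRE The comparisons, the time $t$, and the parameters $\beta$ and $L$.
\ENSURE The score vector $\hat{\bm\pi}(t)$.
\STATE Set $H=\max\{(NM^2)^{-1/(2\beta+2)},(NM)^{-1/(2\beta+1)}\}$ and $h=H\min(1,MH)^{1/(2s+1)}$.
\STATE Set $m=\min(M,\lfloor1/H\rfloor)$ and $k=\lfloor M/m\rfloor$.
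\STATE For $i\neq j$, take $k$ disjoint blocks of $m$ observations $(u,y_{ij}(u))$, and let $Q_{ij}$ be the average of $\phi$ over the blocks.
\RETURN The solution of \eqref{f_balance}.
\end{algorithmic}
\end{algorithm}

\section{Learning Theory}
\label{sec_theo}

We begin with a benchmark. Its rate is the classical nonparametric one \citep{Tsybakov2009}. We include it to show that the balance equations and the pairwise form of the rates cost nothing by themselves.

\begin{theorem}[Signed rates]\label{theorem_all}
Let Assumptions \ref{A_bt}--\ref{A_T} hold with $\beta>s$. For $n$ large and all $M\geqslant1$,
\[
\Ra\asymp(NM)^{-\beta/(2\beta+1)}.
\]
This order is attained by solving \eqref{f_balance} with real numbers $Q_{ij}$, possibly negative, that depend only on the data of the pair $(i,j)$.
\end{theorem}

The main theorem describes what happens when the rates must be nonnegative.

\begin{theorem}[Optimal rates for pairwise chains]\label{theorem_main}
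Let Assumptions \ref{A_bt}--\ref{A_T} hold with $\beta>s$, and put
\[
\omega=\frac{s+1}{2(2s+1)(\beta+1)} .
\]
There is a constant $C_0$ such that the following statements hold for $n$ large.
\begin{enumerate}
\item[(i)] For every $\zeta>0$, there are $c_\zeta>0$ and $n_\zeta$ such that, if $n\geqslant n_\zeta$ and $1\leqslant M\leqslant c_\zeta\log n$, then
\[
n^{-s/(2s+1)-\zeta}\leqslant\Rc\lesssim(NM)^{-s/(2s+1)} .
\]
\item[(ii)] If $C_0\log n\leqslant M\leqslant N^{1/(2\beta)}$, then
\[
\Rc\asymp\frac1{\sqrt N}\left(\frac{N}{M^{2\beta}}\right)^{\omega}.
\]
The lower bound holds for all $1\leqslant M\leqslant N^{1/(2\beta)}$.
\item[(iii)] If $M\geqslant N^{1/(2\beta)}$, then $\Rc\asymp(NM)^{-\beta/(2\beta+1)}$.
\end{enumerate}
Algorithm \ref{Algorithm1} attains the upper bounds in (ii) and (iii) with probability at least $1-n^{-10}$.
\end{theorem}

Table \ref{tab1} lists the rates for $\beta=3$. In regimes (ii) and (iii), the interior rate is polynomially smaller than the bound \eqref{f_krc} at any bandwidth. In regime (i), the exponent $2/5$ cannot be improved.

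\begin{table}[ht]
\caption{Optimal entrywise error for $\beta=3$.\label{tab1}}
\centering
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
& $M=o(\log n)$ & $C_0\log n\leqslant M\leqslant N^{1/6}$ & $M\geqslant N^{1/6}$\\ \hline
Pairwise chains, $t<1$ & $n^{-2/5+o(1)}$ & $N^{-17/40}M^{-9/20}$ & $(NM)^{-3/7}$\\
Pairwise chains, $t=1$ & $n^{-1/3+o(1)}$ & $N^{-5/12}M^{-1/2}$ & $(NM)^{-3/7}$\\
All estimators & $(NM)^{-3/7}$ & $(NM)^{-3/7}$ & $(NM)^{-3/7}$\\ \hline
\end{tabular}
\end{table}

For $M\leqslant N^{1/(2\beta)}$, the two theorems give
\[
\frac{\Rc}{\Ra}\gtrsim\left(\frac N{M^{2\beta}}\right)^{\frac{\beta-s}{2(2s+1)(\beta+1)(2\beta+1)}},
\]
with equality of orders in regime (ii). For $M\gtrsim N^{1/(2\beta)}$, the ratio is bounded. Pairwise chains are therefore minimax optimal if and only if $M\gtrsim N^{1/(2\beta)}$. Moreover, the best exponent of $n$ jumps at $M\asymp\log n$. As $\beta\to\infty$, the interior exponent for $M=C_0\log n$ tends to $1/2$, while that for $M=o(\log n)$ remains $2/5$.

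The lower bound in (ii) follows from a result for general schedules. Given $H$, call a comparison in $I_H$ \emph{repeated} if the same pair has another comparison in $I_H$, and \emph{lone} otherwise.

\begin{theorem}[Lower bound from rematches]\label{theorem_rematch}
Let Assumptions \ref{A_bt} and \ref{A_pi} hold with $\beta>s$. Suppose that the expected number of comparisons of any pair in any interval of length $x$ is at most $Mx$. Let $H\leqslant1$ satisfy $NMH^{2\beta+1}\geqslant1$, and suppose that each item takes part in at most $4H^{-2\beta}\log n$ repeated comparisons in expectation. Then, for $n$ large,
\[
\Rc\gtrsim(NM)^{-s/(2s+1)}H^{(\beta-s)/(2s+1)} .
\]
\end{theorem}

The first factor is the rate of a nonnegative kernel, and the second limits the gain from any correction. The reason is as follows. Suppose that the odds of one item rise by a factor $e^{\delta}$ at time $t$, and by less at nearby times. A lone comparison can change the ratio of expected inflow to expected outflow by no more than the change of odds at its own time. It therefore falls short of $e^\delta$ unless it is very close to $t$. Only repeated comparisons can make up the shortfall, and the hypothesis says that they are too few to detect a perturbation of width $H$ and height $cH^\beta$.

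A periodic schedule has no rematches within a period, so the bound becomes stronger.

\begin{corollary}[Periodic round robin]\label{cor_periodic}
Let Assumptions \ref{A_bt} and \ref{A_pi} hold with $\beta>s$. Let $T_{ij}=\{(l-1+\xi_{ij})/M:1\leqslant l\leqslant M\}$, where each $\xi_{ij}$ is uniform on $[0,1]$. If $n$ is large and $M\leqslant N^{1/(2\beta)}/9$, then
\[
\Rc\gtrsim N^{-s/(2s+1)}M^{-\beta/(2s+1)} .
\]
\end{corollary}

For $\beta=3$ and $t<1$, this is $N^{-2/5}M^{-3/5}$. When $M\geqslant C_0\log n$, it exceeds the error of Algorithm \ref{Algorithm1} under a random schedule by a factor of order $(N/M^6)^{1/40}$.

\section{Discussion}
\label{sec_diss}

Under a random schedule, we have determined the best entrywise rate of a pairwise Markov chain up to constants for $M\geqslant C_0\log n$, and up to a factor $n^{o(1)}$ for $M=o(\log n)$. Kernel Rank Centrality's guarantee can be improved polynomially within this class in the first range, but its exponent $2/5$ is final in the second. When $M=o(N^{1/(2\beta)})$, the minimax rate requires leaving the class, and allowing negative entries in the balance equations is enough.

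The lower bounds concern the stationary distribution as an estimate of the scores in entrywise loss. They do not cover the $\ell_2$ loss, the induced ordering alone, nonlinear post-processing, or iterated chains whose rates use a preliminary estimate from other pairs. Algorithm \ref{Algorithm1} uses $\beta$ and $L$ and has large constants. Its purpose is to show that the lower bound is sharp, and we make no claim about its performance for small $n$. We have not determined the exponent for $M=c\log n$ with a general constant $c$, nor proved an upper bound matching Corollary \ref{cor_periodic}.

\appendix
\section{Proofs of the results in Sections \ref{sec_method} and \ref{sec_theo}}

We first prove Lemma \ref{lemma_smoother} and the upper bounds. We then prove Theorem \ref{theorem_rematch} and its consequences, and finally the lower bound in Theorem \ref{theorem_main}(i).

\subsection{Proof of Lemma \ref{lemma_smoother}}
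\label{proof_smoother}

Let $w_0=\min(t,1-t)$ if $t<1$, and $w_0=1$ if $t=1$. For $w\leqslant w_0$, the window $I_w$ is a rescaled copy of $[-1,1]$ or of $[-1,0]$, respectively. For a finite signed measure $\nu$ on $I_w$, define
\[
\|\nu\|_w=\max_{0\leqslant j\leqslant d}w^{-j}\left|\int(u-t)^j\dif\nu(u)\right|.
\]
Let $K_w^\nu$ be the polynomial of degree at most $d$ such that $\int K_w^\nu f\dif\mu_w=\nu(f)$ for all polynomials $f$ of degree at most $d$.

Given a batch of $m'$ comparisons, let $e_w$ be the indicator that some comparison falls in $I_w$, divided by the probability of that event. Let $(u_\circ,y_\circ)$ be the first such comparison in the list, and set
\[
S_w[\nu]=e_wK_w^\nu(u_\circ)\,y_\circ ,
\]
with value zero if there is none. Note that $K_w^{\mu_w}=1$. Hence $0\leqslant S_w[\mu_w]\leqslant e_w$ and $\E S_w[\mu_w]=\mu_w(p)$.

\begin{lemma}[Local smoothing]\label{lemma_local}
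We have $\E e_w=1$ and $e_w\leqslant2/\min(1,m'w)$. There is a constant $C_1\geqslant2$ such that, for $p\in\mathcal P$,
\[
|S_w[\nu]|\leqslant\frac{C_1}{2}\|\nu\|_we_w,\qquad
|\E S_w[\nu]-\nu(p)|\leqslant C\left(\|\nu\|_ww^\beta+\int|u-t|^\beta\dif|\nu|(u)\right).
\]
\end{lemma}

\paragraph*{Proof of Lemma \ref{lemma_local}:}
The window is hit with probability at least $1-e^{-m'w}\geqslant\frac12\min(1,m'w)$. After rescaling $I_w$, the coefficients of $K_w^\nu$ are obtained from the normalized moments of $\nu$ by inverting a fixed Gram matrix. Thus $|K^\nu_w|\leqslant C\|\nu\|_w$ on $I_w$. Given a hit, $u_\circ$ has law $\mu_w$, so $\E S_w[\nu]=\int K_w^\nu p\dif\mu_w$. Subtracting from $p$ its Taylor polynomial of degree $d$ at $t$ leaves a remainder bounded by $C|u-t|^\beta$, which gives the last bound. \qed

\paragraph*{Scales and envelopes.}
Put $\gamma=1-1/(2\beta)$ and $C_2=16C_1/p_*$. Fix $\Lambda\geqslant16$ with $\Lambda^{1-\gamma}\geqslant2C_2$, and put $\vartheta=\Lambda^{-\gamma\beta}=\Lambda^{1/2-\beta}\leqslant1/4$. The constant $v_0\leqslant\min(w_0,1/e)$ will be chosen below. Let $J$ be the largest integer with $\Lambda^JH\leqslant v_0$, and define
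\[
H_l=\Lambda^lH,\qquad v_l=\Lambda^{-\gamma l}v_0,\qquad0\leqslant l\leqslant J .
\]
All these scales lie in $[H,v_0]$, and $J+1\leqslant2\log(1/H)$.

Form five disjoint batches of $m_0=\lfloor m/5\rfloor$ comparisons. Within the fourth, form $J$ disjoint sub-batches of size $\lceil1/v_0\rceil$, indexed by a superscript $(a)$. This is possible when $C_*$ is large. From the times in the third and fourth batches, respectively, define
\[
\bar\Gamma_l=C_1(h/H_l)^s(e_{H_l}+e_{H_{l+1}}),\qquad
\bar\Delta^{(a)}_k=C_1(e^{(a)}_{v_k}+e^{(a)}_{v_{k-1}}),
\]
with the convention $e_{H_{J+1}}=0$. Then set
\[
\bar R_l=\sum_{j=0}^l\Big(\frac2{p_*}\Big)^{j+1}\sum_{k_1+\dots+k_j\leqslant l}\ \prod_{a=1}^j\bar\Delta^{(a)}_{k_a},\qquad
\bar Z=\sum_{l=0}^J\bar\Gamma_l\bar R_l,\qquad\bar z=\E\bar Z .
\]
Inner sums of this kind run over positive integers $k_a$ and equal one for $j=0$. There are $2^l$ tuples in $\bar R_l$.

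By Lemma \ref{lemma_local}, $\E\bar\Delta_k^{(a)}=2C_1$ and $\bar\Delta_k^{(a)}\leqslant4C_1\Lambda^{\gamma k}$. Hence $\E\bar R_l\leqslant C_2^{l+1}$ and $\bar R_l\leqslant C_2^{l+1}\Lambda^{\gamma l}$. Also $e_{H_l}\leqslant C/(mH)$, because $mH\leqslant1$. Since $C_2\Lambda^{\gamma-s}\leqslant1/2$, summing over $l$ gives
\begin{equation}\label{f_env}
\bar z\leqslant C(h/H)^s,\qquad\bar Z\leqslant\frac{C(h/H)^s}{mH}.
\end{equation}

Now let $g=\min(H,h\bar z^{-1/s})$, so that $cH\leqslant g\leqslant H$ and $\bar zg^s\leqslant h^s$. Define $\nu$ by \eqref{f_nu}. Its moments about $t$ of orders below $s$ vanish. For real $j\geqslant s$,
\[
\int|u-t|^j\dif|\nu|\leqslant h^j+\bar zg^j\leqslant2h^sH^{j-s}.
\]
Consequently, for $H\leqslant w\leqslant v_0$,
\begin{equation}\label{f_nuw}
\|\nu\|_w\leqslant2(h/w)^s,\qquad|\E S_w[\nu]-\nu(p)|\leqslant Ch^sw^{\beta-s}.
\end{equation}

\paragraph*{The reciprocal.}
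Write $q=\mu_g(p)\geqslant p_*$. On the $a$th sub-batch, compute $X_0^{(a)}=S_{v_0}[\mu_{v_0}]$ and $X_k^{(a)}=S_{v_k}[\mu_g]$ for $1\leqslant k\leqslant J$. Put $\Delta^{(a)}_k=X^{(a)}_k-X^{(a)}_{k-1}$. Then $|\Delta_k^{(a)}|\leqslant\bar\Delta_k^{(a)}$.

Let $q_0=\mu_{v_0}(p)\geqslant p_*$ and $q_k=\E X_k^{(a)}$. The Lipschitz property of $p$ for $k=0$, and Lemma \ref{lemma_local} for $k\geqslant1$, give $|q_k-q|\leqslant Cv_0\vartheta^k$ with $C$ independent of $v_0$. We choose $v_0$ so small that
\begin{equation}\label{f_inc}
|q_k-q_{k-1}|\leqslant\frac{p_*}2\vartheta^k,\qquad1\leqslant k\leqslant J .
\end{equation}

Let $Y$ count the comparisons of the fifth batch that fall in $I_{v_0}$ and have outcome one. It is binomial with parameters $m_0$ and $|I_{v_0}|q_0$. With $\tau=m_0|I_{v_0}|p_*$, define
\[
W_j=|I_{v_0}|^j\,\mathbf 1\{Y\geqslant\tau/2\}\prod_{a=1}^j\frac{m_0+a}{Y+a},\qquad1\leqslant j\leqslant J+1 .
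\]
Then $0\leqslant W_j\leqslant(2/p_*)^j$. The identity $\binom{m_0}{y}\prod_{a=1}^j\frac{m_0+a}{y+a}=\binom{m_0+j}{y+j}$ yields
\[
\E W_j=q_0^{-j}\,\PP\big(\mathrm{Bin}(m_0+j,|I_{v_0}|q_0)\geqslant\tau/2+j\big).
\]
For $C_*$ large, we have $J+1\leqslant\tau/4$ and $e^{-\tau/32}\leqslant H^\beta\leqslant\vartheta^J$. The Chernoff bound then gives
\begin{equation}\label{f_W}
|\E W_j-q_0^{-j}|\leqslant q_0^{-j}\,\PP(Y<3\tau/4)\leqslant q_0^{-j}\vartheta^J .
\end{equation}

We estimate $1/q$ by
\[
R_l=\sum_{j=0}^l(-1)^jW_{j+1}\sum_{k_1+\dots+k_j\leqslant l}\ \prod_{a=1}^j\Delta^{(a)}_{k_a},\qquad0\leqslant l\leqslant J,
\]
which satisfies $|R_l|\leqslant\bar R_l$. To find its mean, consider
\[
f(x)=q_0+\sum_{k=1}^l(q_k-q_{k-1})x^k .
\]
By \eqref{f_inc}, $|f|\geqslant p_*/2$ on the complex disc $|x|\leqslant1/(2\vartheta)$. By Cauchy's estimate, the Taylor coefficients $c_k$ of $1/f$ satisfy $|c_k|\leqslant(2/p_*)(2\vartheta)^k$. As $f(1)=q_l$, it follows that $|\sum_{k\leqslant l}c_k-1/q|\leqslant C(2\vartheta)^l$. Expanding $1/f$ as a geometric series shows that
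\[
\sum_{k\leqslant l}c_k=\sum_{j=0}^l(-1)^jq_0^{-j-1}\sum_{k_1+\dots+k_j\leqslant l}\ \prod_{a=1}^j(q_{k_a}-q_{k_a-1}).
\]
By independence, $\E R_l$ is the same expression with $\E W_{j+1}$ in place of $q_0^{-j-1}$. By \eqref{f_inc} and \eqref{f_W}, the two differ by at most $\vartheta^J\sum_jq_0^{-j-1}(p_*/2)^j\leqslant C\vartheta^J$. Therefore
\begin{equation}\label{f_R}
|\E R_l-1/q|\leqslant C(2\vartheta)^l .
\end{equation}

\paragraph*{The estimator.}
On the third batch, put $\Gamma_l=S_{H_l}[\nu]-S_{H_{l+1}}[\nu]$ for $l<J$, and $\Gamma_J=S_{H_J}[\nu]$. By \eqref{f_nuw},
\[
|\Gamma_l|\leqslant\bar\Gamma_l,\qquad|\E\Gamma_l|\leqslant Ch^sH_l^{\beta-s}.
\]
For $l=J$, the second bound follows from the first because $H_J>v_0/\Lambda$. Let $Z=\sum_{l=0}^J\Gamma_lR_l$, so that $|Z|\leqslant\bar Z$. We have $\sum_l\Gamma_l=S_H[\nu]$, and $\Gamma_l$ is independent of $R_l$. Thus \eqref{f_nuw} and \eqref{f_R} give
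\[
\left|\E Z-\frac{\nu(p)}q\right|\leqslant Ch^sH^{\beta-s}\sum_{l\geqslant0}(2\vartheta\Lambda^{\beta-s})^l\leqslant Ch^sH^{\beta-s},
\]
since $2\vartheta\Lambda^{\beta-s}=2\Lambda^{1/2-s}\leqslant1/2$.

Finally, let $U=S_h[\mu_h]$ on the first batch and $V=S_g[\mu_g]$ on the second, and define $\phi\geqslant0$ by \eqref{f_phi}. Then
\[
(1+\bar z)\E\phi=\mu_h(p)+q\bar z+q\,\E Z=(1+\bar z)p(t)+O(h^sH^{\beta-s}).
\]
The variable $U$ is at most $C/(mh)$ and has mean at most one. By \eqref{f_env}, the nonnegative variable $V(\bar Z+Z)$ is at most $C(h/H)^s/(mH)^2$ and has mean at most $C(h/H)^s$. The second moment of each is at most the product of its two bounds. This proves the lemma. \qed

\subsection{Proof of the upper bounds in Theorems \ref{theorem_all} and \ref{theorem_main}}

The next lemma passes from a single pair to the solution of the balance equations. It allows signed rates.

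\begin{lemma}[Entrywise perturbation]\label{lemma_perturb}
Let Assumptions \ref{A_bt}--\ref{A_T} hold. Let each $Q_{ij}$ be the average of a function $\phi$ over $k$ disjoint blocks of $m$ observations $(u,y_{ij}(u))$. Suppose that, for all $p\in\mathcal P$,
\[
|\E\phi-p(t)|\leqslant\epsilon_0,\qquad\E|\phi|\leqslant C,\qquad\E\phi^2\leqslant v,\qquad|\phi|\leqslant b\leqslant Cn^{\varsigma},
\]
where $\varsigma<1/2$ is fixed. Put $\epsilon=\epsilon_0+\sqrt{v/(Nk)}+b/(Nk)$. If $n$ is large and $\epsilon$ is below a small constant, then with probability at least $1-n^{-10}$, system \eqref{f_balance} has a unique solution, this solution is positive, and $\ell\lesssim\epsilon$. If $\phi\geqslant0$, the chain is irreducible on this event.
\end{lemma}

\paragraph*{Proof of Lemma \ref{lemma_perturb}:}
Write $\tilde\pi_i=n\pi_i(t)\in[1/\kappa,\kappa]$ and define
\[
D_i=\sum_{j\neq i}\frac{\tilde\pi_i\tilde\pi_j}{\tilde\pi_i+\tilde\pi_j}\asymp n,\qquad
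R_{ij}=\frac{\tilde\pi_jQ_{ji}}{D_i}\quad(j\neq i),\qquad R_{ii}=0 .
\]
We have $\tilde\pi_iy^*_{ij}(t)=\tilde\pi_jy^*_{ji}(t)=\tilde\pi_i\tilde\pi_j/(\tilde\pi_i+\tilde\pi_j)$. Bernstein's inequality, applied to the $(n-1)k$ independent blocks of item $i$, gives for all $i$
\begin{equation}\label{f_rows}
\Big|\frac{\tilde\pi_i}{D_i}\sum_{j\neq i}Q_{ij}-1\Big|\leqslant C\epsilon,\qquad
\Big|\sum_jR_{ij}-1\Big|\leqslant C\epsilon,\qquad\sum_j|R_{ij}|\leqslant C
\end{equation}
with probability at least $1-n^{-11}$.

For $l\neq i$, the products $Q_{ji}Q_{lj}$ with $j\notin\{i,l\}$ are independent. They are bounded by $b^2$, have second moments at most $Cb^2$, and have means at least $p_*^2/4$. Since $b^2\log n/n\to0$, another application of Bernstein's inequality gives, with probability at least $1-n^{-11}$,
\begin{equation}\label{f_doeblin}
(\bm R^2)_{il}\geqslant c/n\qquad\text{for all }l\neq i .
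\end{equation}

Work on these events. The homogeneous equations in \eqref{f_balance} sum to zero, so they have a nonzero real solution. Write any such solution as $(\pi_i(t)x_i)_i$. By \eqref{f_rows}, $\|\bm{Rx}-\bm x\|_\infty\leqslant C\epsilon\|\bm x\|_\infty$. It follows that
\[
\|\bm R^2\bm x-\bm x\|_\infty\leqslant C\epsilon\|\bm x\|_\infty,\qquad\|\bm R^2\bm1-\bm1\|_\infty\leqslant C\epsilon .
\]
Let $x_i$ be the largest coordinate and $\bar x$ the average. By \eqref{f_doeblin},
\[
c(x_i-\bar x)\leqslant\sum_{l\neq i}(\bm R^2)_{il}(x_i-x_l)=x_i(\bm R^2\bm1)_i-(\bm R^2\bm x)_i\leqslant C\epsilon\|\bm x\|_\infty .
\]
The same argument for $-\bm x$ gives $\max_ix_i-\min_ix_i\leqslant C\epsilon\|\bm x\|_\infty$. Hence every nonzero solution has coordinates of one strict sign, and the solution space is one-dimensional.

The normalization $\sum_i\pi_i(t)x_i=1$ forces $\min_ix_i\leqslant1\leqslant\max_ix_i$, so $\ell\lesssim\epsilon$. If the rates are nonnegative, every closed class supports a stationary distribution. Uniqueness and positivity then imply irreducibility. \qed

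\paragraph*{Theorem \ref{theorem_all} and Theorem \ref{theorem_main}(i).}
For the former, take $\alpha=\beta$ and $\phi=S_w[\delta_t]$. For the latter, take $\alpha=s$ and $\phi=S_w[\mu_w]\geqslant0$. In both cases, let
\[
w=(NM)^{-1/(2\alpha+1)},\qquad m=\min(M,\lfloor1/w\rfloor),\qquad k=\lfloor M/m\rfloor .
\]
The bias is $O(w^\alpha)$, $\E|\phi|\leqslant C$, and $v,b\lesssim1/(mw)\lesssim n^{1/3}$. Since $km\geqslant M/2$, Lemma \ref{lemma_perturb} gives $\ell\lesssim w^\alpha+(NMw)^{-1/2}\lesssim w^\alpha$.

\paragraph*{Theorem \ref{theorem_main}(ii).}
Here Algorithm \ref{Algorithm1} uses $H=(NM^2)^{-1/(2\beta+2)}$, $m=M$ and $k=1$. Its parameters satisfy
\begin{equation}\label{f_tuning}
MH=(M^{2\beta}/N)^{1/(2\beta+2)}\leqslant1,\qquad N(MH)^2H^{2\beta}=1,\qquad(h/H)^{2s+1}=MH .
\end{equation}
These relations imply
\begin{equation}\label{f_r}
r:=h^sH^{\beta-s}=(NMh)^{-1/2}=(NM)^{-\frac s{2s+1}}H^{\frac{\beta-s}{2s+1}}=N^{-1/2}(N/M^{2\beta})^\omega .
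\end{equation}
As $\log(1/H)\leqslant\log n$, Lemma \ref{lemma_smoother} applies with $C_0=C_*$. By \eqref{f_tuning}, it gives
\[
\epsilon_0\lesssim r,\qquad v\lesssim\frac1{Mh},\qquad b\lesssim\frac{(h/H)^s}{(MH)^2}\leqslant N^{1/(\beta+1)} .
\]
The last exponent is below $1/2$, and $\E|\phi|=\E\phi\leqslant C$. Also $\sqrt{v/N}\lesssim r$ and $b/N\lesssim(h/H)^sH^{2\beta}\leqslant r$. Lemma \ref{lemma_perturb} gives $\ell\lesssim r$.

\paragraph*{Theorem \ref{theorem_main}(iii).}
Here $h=H=(NM)^{-1/(2\beta+1)}$, $m=\lfloor1/H\rfloor$ and $k\geqslant MH/2$. For $n$ large, Lemma \ref{lemma_smoother} applies and gives $\epsilon_0\lesssim H^\beta$ and $v,b\lesssim1$. Hence $\ell\lesssim H^\beta+(NMH)^{-1/2}\lesssim H^\beta$. \qed

\subsection{Proof of Theorem \ref{theorem_rematch}}
\label{proof_rematch}

We use two elementary lemmas. The first is a second-moment substitute for the inequality of \citet{Finner1992}. The second is the standard fourth-moment argument of Paley--Zygmund type.

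\begin{lemma}\label{lemma_two}
Let $X_{ij}=X_{ji}$, $i<j$, be independent, and let each event $G_i$ be determined by $(X_{ij})_{j\neq i}$. Then the probability that no $G_i$ occurs is at most $2/\sum_i\PP(G_i)$.
\end{lemma}

\paragraph*{Proof of Lemma \ref{lemma_two}:}
Put $f_i=\mathbf1_{G_i}-\PP(G_i)$ and $f_{ij}=\E[f_i\mid X_{ij}]$. Given $X_{ij}$, the variables $f_i$ and $f_j$ are independent. Therefore $\E f_if_j=\E f_{ij}f_{ji}\leqslant(\E f_{ij}^2+\E f_{ji}^2)/2$. For fixed $i$, the $f_{ij}$ are projections of $f_i$ onto mutually orthogonal subspaces, so $\sum_{j\neq i}\E f_{ij}^2\leqslant\E f_i^2$. Thus the variance of $\sum_i\mathbf1_{G_i}$ is at most twice its mean, and Chebyshev's inequality applies. \qed

\begin{lemma}\label{lemma_pz}
Let $Z$ be an affine function of finitely many independent Bernoulli variables with parameters in $[1/4,3/4]$. Then $\PP(Z\geqslant\E Z)$ and $\PP(Z\leqslant\E Z)$ are both at least $1/12$.
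\end{lemma}

\paragraph*{Proof of Lemma \ref{lemma_pz}:}
Let $W=Z-\E Z$. The claim is trivial if $W=0$, so assume $\E W^2=1$. Each Bernoulli variable has kurtosis at most $7/3$, so $\E W^4\leqslant3$. H\"older's inequality gives $\E|W|\geqslant1/\sqrt3$. On the other hand, $\E|W|=2\E W_+\leqslant2\PP(W>0)^{1/2}$. The same holds for $-W$. \qed

\paragraph*{The alternatives.}
Let $\chi$ be a smooth function supported in $[-1,1]$, with $0\leqslant\chi\leqslant1$ and $\chi(0)=1$. Put $\psi(x)=(1-|x|^s)\chi(x)$. For a small constant $c_1>0$, define
\[
h=(NMH^{2\beta-2s})^{-\frac1{2s+1}}\leqslant H,\qquad
\delta=c_1H^\beta,\qquad\eta=c_1h^sH^{\beta-s}\leqslant\delta,\qquad\epsilon=\eta/5 .
\]
Then $\eta^2NMh=c_1^2$, and $\epsilon$ is a constant multiple of the claimed bound. Suppose that a pairwise chain satisfies \eqref{f_risk} with this $\epsilon$. We will derive a contradiction.

Let $\PP_0$ be the law with all $\theta_j=0$. Fix an item $i$, and let $\PP_1$ be the law with
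\begin{equation}\label{f_alt}
\theta_i(u)=\log\frac{1+x(u)}{1-x(u)},\qquad x(u)=\delta\psi\Big(\frac{u-t}H\Big),\qquad\theta_j=0\quad(j\neq i).
\end{equation}
Under $\PP_1$, item $i$ wins at time $u$ with probability $(1+x(u))/2$. The function $x$ is smooth on $[0,1]$, because $u-t\leqslant0$ when $s=1$. For $c_1$ small, $\theta_i\in\mathcal H(\beta,L)$ and $\delta\leqslant1/2$.

We also use an auxiliary law $\PP_*$, which need not belong to the model. It agrees with $\PP_1$, except that item $i$ wins each of its lone comparisons with probability $(1+x_*(u))/2$, where
\[
x_*(u)=\big(x(u)-\delta+\eta\big)_+\in[0,\eta].
\]
Since $\psi(x)\leqslant(1-|x|^s)_+$ and $\eta/\delta=(h/H)^s$, the function $x_*$ vanishes outside $I_h$.

\paragraph*{The balance equation at one item.}
Write
\begin{equation}\label{f_AB}
a_j=Q_{ji},\qquad b_j=Q_{ij},\qquad A=\sum_{j\neq i}a_j,\qquad B=\sum_{j\neq i}b_j ,
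\end{equation}
and put $\rho=(1+\epsilon)/(1-\epsilon)$. Under $\PP_0$, by \eqref{f_balance}, the event $\{\ell\leqslant\epsilon\}$ excludes
\[
G_i=\{A>\rho B\}.
\]
Under $\PP_1$, it implies $B>0$ and $A\geqslant\rho^{-1}\frac{1+\delta}{1-\delta}B$. Define
\[
\alpha_+=1+\delta-\eta\geqslant1,\qquad\alpha_-=\frac{1-\delta}{1-\eta}\leqslant1 .
\]
Because $1-\eta<1-4\epsilon\leqslant\rho^{-2}$, we have $\alpha_+/\alpha_-<\rho^{-2}\frac{1+\delta}{1-\delta}$. Consequently,
\begin{equation}\label{f_Z1}
\PP_1(Z_1>0)\geqslant0.99,\qquad\text{where}\quad Z_1=\frac A{\alpha_+}-\frac{\rho B}{\alpha_-}.
\end{equation}

\paragraph*{Passing from $\PP_1$ to $\PP_*$.}
Let $\mathcal G$ be generated by the schedule and all outcomes other than those of the lone comparisons of $i$. The laws $\PP_1$ and $\PP_*$ agree on $\mathcal G$. Given $\mathcal G$, the pair $(a_j,b_j)$ is either constant or a function of one lone outcome.

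Since $0\leqslant x-x_*\leqslant\delta-\eta$, the two likelihood ratios of a lone outcome satisfy
\[
1\leqslant\frac{1+x}{1+x_*}\leqslant\alpha_+,\qquad\alpha_-\leqslant\frac{1-x}{1-x_*}\leqslant1 .
\]
The nonnegativity of the rates now gives
\[
\E_1[a_j\mid\mathcal G]\leqslant\alpha_+\E_*[a_j\mid\mathcal G],\qquad
\E_1[b_j\mid\mathcal G]\geqslant\alpha_-\E_*[b_j\mid\mathcal G].
\]
All these conditional expectations are finite sums. Summing over $j$, we obtain
\begin{equation}\label{f_dom}
\E_1[Z_1\mid\mathcal G]\leqslant\E_*[A-\rho B\mid\mathcal G].
\end{equation}

Given $\mathcal G$, both $Z_1$ and $A-\rho B$ are affine in the lone outcomes, so Lemma \ref{lemma_pz} applies to them. Let $\Omega=\{\E_1[Z_1\mid\mathcal G]>0\}$. Outside $\Omega$, we have $\PP_1(Z_1\leqslant0\mid\mathcal G)\geqslant1/12$. Thus $\PP_1(\Omega^c)\leqslant0.12$ by \eqref{f_Z1}. On $\Omega$, inequality \eqref{f_dom} gives $\PP_*(G_i\mid\mathcal G)\geqslant1/12$. By Markov's inequality, $\PP_1(\Omega\mid\T)\geqslant1/2$ with probability at least $0.76$, and for these schedules
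\begin{equation}\label{f_star}
\PP_*(G_i\mid\T)\geqslant1/24 .
\end{equation}

\paragraph*{Passing from $\PP_*$ to $\PP_0$.}
Let $\mathcal K$ be the Kullback--Leibler divergence of $\PP_*(\cdot\mid\T)$ from $\PP_0(\cdot\mid\T)$. A comparison won with probability $(1+x)/2$ contributes at most $x^2$. Only the repeated comparisons of $i$ and its lone comparisons in $I_h$ contribute. Hence
\[
\E\mathcal K\leqslant\delta^2\cdot4H^{-2\beta}\log n+\eta^2\cdot2nMh=6c_1^2\log n .
\]
With probability at least $0.7$, both \eqref{f_star} and $\mathcal K\leqslant100c_1^2\log n$ hold. The data-processing inequality gives
\[
\PP_*(G_i\mid\T)\log\frac1{\PP_0(G_i\mid\T)}\leqslant\mathcal K+\log2 .
\]
If $c_1^2\leqslant1/4800$, we conclude that $\PP_0(G_i\mid\T)\geqslant2^{-24}n^{-1/2}$ with probability at least $0.7$.

This holds for every $i$. With probability at least $0.4$, therefore, the schedule is such that the last bound holds for at least half of the items. For such a schedule, Lemma \ref{lemma_two} gives $\PP_0(\ell\leqslant\epsilon\mid\T)\leqslant2^{26}n^{-1/2}$. Hence $\PP_0(\ell\leqslant\epsilon)\leqslant0.6+2^{26}n^{-1/2}$, which contradicts \eqref{f_risk} for $n$ large. \qed

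\subsection{Proof of the lower bounds in Theorems \ref{theorem_all} and \ref{theorem_main}(ii)--(iii) and Corollary \ref{cor_periodic}}

For Theorem \ref{theorem_main}(ii), take $H=(NM^2)^{-1/(2\beta+2)}$, for any $1\leqslant M\leqslant N^{1/(2\beta)}$. By \eqref{f_tuning}, $NMH^{2\beta+1}=1/(MH)\geqslant1$. The expected number of repeated comparisons of an item is at most
\[
nM(M-1)(2H)^2\leqslant4n(MH)^2=4H^{-2\beta}\log n .
\]
Theorem \ref{theorem_rematch} and \eqref{f_r} give the claim.

For Corollary \ref{cor_periodic}, take $H=1/(3M)$. The window $I_H$ is shorter than a period, so no comparison is repeated. An interval of length $x$ contains $Mx$ comparisons of a pair in expectation. Finally, $NMH^{2\beta+1}=3^{-2\beta-1}N/M^{2\beta}\geqslant1$, so Theorem \ref{theorem_rematch} applies.

For Theorem \ref{theorem_all}, and hence Theorem \ref{theorem_main}(iii), use the $n$ alternatives \eqref{f_alt} with $H=(NM)^{-1/(2\beta+1)}$ and $\delta=c_1H^\beta$. Each has divergence at most $2nMH\delta^2=2c_1^2\log n$ from $\PP_0$. Under the $i$th alternative, $\ell\leqslant\delta/2$ implies that $\hat\pi_i(t)$ is the unique largest coordinate. By Fano's inequality, the index $i$ is identified with average probability at most $2c_1^2+\log2/\log n<0.99$. Thus $\Ra\geqslant\delta/2$. \qed

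\subsection{Proof of the lower bound in Theorem \ref{theorem_main}(i)}

We use the following form of the Remez inequality \citep[Section 5.1]{Borwein1995}. If $f$ is a polynomial of degree at most $D$ and $E\subset[-1,1]$ has Lebesgue measure $|E|>0$, then
\begin{equation}\label{f_remez}
\sup_{[-1,1]}|f|\leqslant(8/|E|)^D\sup_E|f| .
\end{equation}

We may assume $\zeta\leqslant1/10$. Put $\epsilon=n^{-s/(2s+1)-\zeta}\geqslant n^{-1/2}$, and suppose that a pairwise chain satisfies \eqref{f_risk}. Fix $\gamma\in(0,1)$ so close to one that
\begin{equation}\label{f_lambda}
\lambda:=n^{-s/(2s+\gamma)}\geqslant n^{\zeta/2}\epsilon .
\end{equation}
In this proof, $C$ may also depend on $\zeta$. As $M\geqslant1$, constant factors can be absorbed into $C^M$.

\paragraph*{A polynomial.}
Given a schedule $\T$ and an item $i$, the rates $a_j$ and $b_j$ in \eqref{f_AB} are functions on $\{0,1\}^M$. With maxima and minima taken over this set, define
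\[
\sigma_j=\max a_j+\max b_j,\qquad\sigma=\sum_{j\neq i}\sigma_j,\qquad
o_j=\max(a_j-b_j)-\min(a_j-b_j)\leqslant\sigma_j .
\]
We write $\sigma^{(i)}$ for $\sigma$ when the item needs to be shown. For $z\in[-1,1]$, let $\E_z$ denote expectation given $\T$ when item $i$ wins its comparisons independently, with probability
\[
p_z(u)=\frac{1+z(1-|u-t|^s)}2
\]
at time $u$. The function
\begin{equation}\label{f_Phi}
\Phi(z)=(1-z)\E_zA-(1+z)\E_zB=\E_z(A-B)-z\,\E_z(A+B)
\end{equation}
is a polynomial of degree at most $M+1$. Since $|u-t|^s$ is a polynomial on $[0,1]$, there is a constant $z_0\in(0,1/2]$ such that $\log\{p_z/(1-p_z)\}\in\mathcal H(\beta,L)$ for $0\leqslant z\leqslant z_0$. Also put
\[
\lambda_j=\prod_{u\in T_{ij}}\frac{|u-t|^s}2 .
\]

We claim that there is a choice of $(\T,i)$ with $\sigma>0$ for which
\begin{align}
\sup_{[-1,1]}|\Phi|&\leqslant C^M\epsilon\sigma,\label{f_c1}\\
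\sum_{j\neq i}o_j^2&\leqslant C^M\epsilon^2\sigma^2,\label{f_c2}\\
\#\{j:\lambda_j\leqslant\lambda\}&\leqslant C^M\lambda^{-2}.\label{f_c3}
\end{align}
To prove this, we draw $\T$ from Assumption \ref{A_T} and $i$ uniformly, and show that the three failure probabilities sum to less than one.

\paragraph*{Proof of \eqref{f_c1}.}
Independently of $\T$, draw $z$ uniformly from $[0,z_0]$ and a uniform set $\mathcal S$ of $k=\lceil\sqrt n\rceil$ items. Draw $i$ uniformly from $\mathcal S$. Then $\T$, $z$ and $i$ are independent, and $i$ is uniform. Give the items in $\mathcal S$ the log-score $\log\{p_z/(1-p_z)\}$ and the others the log-score zero. The scores at time $t$ are proportional to $w_l=1+z$ for $l\in\mathcal S$ and $w_l=1-z$ otherwise. For each item $l$, let
\[
\Xi_l=\sum_{j\neq l}(w_jQ_{jl}-w_lQ_{lj}).
\]
We always have $|\Xi_l|\leqslant2\sigma^{(l)}$. By \eqref{f_balance}, the event $\{\ell\leqslant\epsilon\}$ implies $|\Xi_l|\leqslant2\epsilon\sigma^{(l)}$ for all $l$.

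Let $\PP'$ and $\E'$ refer to the law of the outcomes given $(\T,z,\mathcal S)$. By \eqref{f_risk}, $\PP'(\ell\leqslant\epsilon)\geqslant1/2$ with probability at least $0.98$. In that case, Lemma \ref{lemma_two} gives
\[
\sum_l\PP'(|\Xi_l|>2\epsilon\sigma^{(l)})\leqslant4 .
\]
At most one percent of the items of $\mathcal S$ can contribute more than $400/k$ to this sum. Thus, with probability at least $0.97$,
\[
|\E'\Xi_i|\leqslant(2\epsilon+800/k)\sigma .
\]

The terms with $j\notin\mathcal S$ are the same in $\E'\Xi_i$ and in $\Phi(z)$. Hence
\[
|\E'\Xi_i-\Phi(z)|\leqslant4\sum_{j\in\mathcal S\setminus\{i\}}\sigma_j .
\]
Given $(\T,i)$, the last sum has mean $\frac{k-1}{n-1}\sigma\leqslant2\sigma/\sqrt n$. It is therefore at most $200\sigma/\sqrt n$ with probability at least $0.99$. As $\epsilon\geqslant n^{-1/2}$, we obtain $|\Phi(z)|\leqslant C\epsilon\sigma$ with probability at least $0.96$.

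It follows that, with probability at least $0.92$ over $(\T,i)$, this bound holds on a subset of $[0,z_0]$ of measure at least $z_0/2$. Then \eqref{f_remez} gives \eqref{f_c1}.

\paragraph*{Proof of \eqref{f_c2}.}
Apply the same argument with $z=0$ and with $\mathcal S$ the set of all items. With probability at least $0.97$ over $(\T,i)$,
\[
\PP_0(\ell\leqslant\epsilon\mid\T)\geqslant1/2,\qquad\PP_0(|A-B|>2\epsilon\sigma\mid\T)\leqslant400/n .
\]
The first property implies $\sigma>0$, because the chain is irreducible for some outcomes. Since $|A-B|\leqslant\sigma$, the second implies $\E_0(A-B)^2\leqslant404\epsilon^2\sigma^2$. Given $\T$, the variables $a_j-b_j$ are independent. Each outcome vector of a pair has probability $2^{-M}$, so $a_j-b_j$ has variance at least $2^{-M-1}o_j^2$. This gives \eqref{f_c2}.

\paragraph*{Proof of \eqref{f_c3}.}
We have $\int_0^1|u-t|^{-\gamma}\dif u\leqslant2/(1-\gamma)$, so $\E\lambda_j^{-\gamma/s}\leqslant\{4/(1-\gamma)\}^M$. By Markov's inequality, the expected count in \eqref{f_c3} is at most $C^Mn\lambda^{\gamma/s}=C^M\lambda^{-2}$. Thus \eqref{f_c3} holds with probability at least $0.99$. The failure probabilities sum to at most $0.12$, which proves the claim.

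\paragraph*{Completion of the proof.}
Fix $(\T,i)$ as in the claim. At $z=-1$, we have $p_z(u)=|u-t|^s/2\leqslant1/2$, so every outcome vector of the pair $(i,j)$ has probability at least $\lambda_j$. The same holds at $z=1$. By the nonnegativity of the rates,
\[
\Phi(-1)=2\E_{-1}A\geqslant2\sum_j\lambda_j\max a_j,\qquad
-\Phi(1)=2\E_1B\geqslant2\sum_j\lambda_j\max b_j .
\]
Hence $\sum_j\lambda_j\sigma_j\leqslant C^M\epsilon\sigma$ by \eqref{f_c1}. Splitting the opponents according to whether $\lambda_j>\lambda$, and using the Cauchy--Schwarz inequality with \eqref{f_c2} and \eqref{f_c3}, we find
\begin{equation}\label{f_osc}
\sum_jo_j\leqslant\frac1\lambda\sum_j\lambda_j\sigma_j+\Big(\#\{j:\lambda_j\leqslant\lambda\}\sum_jo_j^2\Big)^{1/2}\leqslant\frac{C^M\epsilon\sigma}\lambda .
\end{equation}

At $z=z_0$, every outcome vector of a pair has probability at least $4^{-M}$. So by \eqref{f_Phi}, \eqref{f_c1} and \eqref{f_osc},
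\begin{align*}
z_04^{-M}\sigma\leqslant z_0\E_{z_0}(A+B)
&=\E_{z_0}(A-B)-\E_0(A-B)+\Phi(0)-\Phi(z_0)\\
&\leqslant\sum_jo_j+2\sup_{[-1,1]}|\Phi|\leqslant\frac{C^M\epsilon\sigma}\lambda .
\end{align*}
Since $\sigma>0$, this and \eqref{f_lambda} give $n^{\zeta/2}\leqslant C^M$ for a constant $C>1$ that depends only on $\beta,L,t,\zeta$. This is false when $M\leqslant c_\zeta\log n$ with $c_\zeta=\zeta/(4\log C)$, and the proof is complete. \qed

\end{document}
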